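# The Asymptotic Price of Making Parsimonious Watermarking Robust to Trigger-Suppressing Deception Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parsimonious watermarking policy excites a control loop only when the sensor data look suspicious. During a deception attack the attacker writes these data and can use them to keep the watermark switched off. We determine how far parsimonious policies can be improved against this threat.

Let $\delta$ bound the watermarking rate before the attack. We minimize the average detection delay (ADD) for a nominal autoregressive attack, while requiring an ADD of at most $D/\delta$ for every attacker who knows the history at the attack start but observes nothing afterwards. We let $\delta\to0$, with attacks much rarer than watermarks, a polynomially small false alarm rate, a bounded control cost, and stability and nondegeneracy assumptions on the loop. The power of an individual watermark is a design variable.

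The requirement is infeasible for $D<1/2$. For $D>1/2$ it raises the optimal nominal ADD by $\eta(D)/I+o(1)$. Here $I$ is the Kullback-Leibler divergence (KLD) rate without watermarking, and $\eta$ is a universal function determined by an Abel differential equation. The price decays as $e^{-D+O(1)}$. At $D=1$ it is equivalent to a factor $\Phi e^{2-\sqrt5}\approx1.278$ in the number of watermarks, where $\Phi$ is the golden ratio. The bound is attained with secretly randomized thresholds, and policies with nonrandomized triggers cannot attain it.

## I. Introduction

The controller of a cyber-physical system can authenticate its sensors by adding a secret random signal, called a physical watermark, to the control input [2], [3]. Watermarking degrades control performance, and attacks are rare. Naha, Teixeira, Ahlén and Dey [1] therefore proposed to apply the watermark only when the posterior probability of an attack exceeds a threshold. Their objective is the ADD, under constraints on the false alarm rate (FAR) and on the average number of watermarking events (ANW) before the attack.

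This design lets the attacker influence whether it is tested. The posterior is computed from the received data under one assumed attack model, and other fake data may never raise it. Section V shows that this happens in the main example of [1].

Watermarking on a fixed schedule cannot be suppressed. However, at rate $\delta$ the wait for the next watermark is of order $1/\delta$, whereas evidence can trigger one within order $\log(1/\delta)$ steps. We ask how well one budget of watermarks can serve both purposes.

### A. Related Work

Sequential detection with a persistent watermark is studied in [4], periodic watermarking in [5], and physical challenge-response tests in [6]. The closest work is [1], whose plant, nominal attack and performance measures we use. It approximates the performance of a two-threshold policy and compares it with periodic watermarking by simulation, in both cases for the nominal attack.

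Bayesian change detection is due to Shiryaev [7], and a constraint on pre-change observations is added in [8]. Repeated inspections triggered by a monitoring statistic are treated in [9], [10], for known post-change laws. Robust formulations consider families of post-change laws with sampling control [12], corrupted subsets of sensors [13], and covert adversaries [14]. An inspection game for spoofing monitors appears in [15]. We have not found the trade-off below in this literature.

Several ideas are borrowed. Optimizing nominal risk under a cap on worst-case risk goes back to Hodges and Lehmann [16], and is called the consistency-robustness trade-off in online algorithms [17]. Using a promised continuation value as a state variable comes from dynamic contract theory [18]. The choice between periodic and random inspections in that field is studied in [19]. The one-sided stopping problem in Appendix A is classical for independent data [11].

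### B. Contributions

Under Assumptions A.1 and A.2 below, and for the attackers of Section II-B, we obtain the following.

1. We prove a lower bound on the nominal ADD in terms of the ANW and the worst-case ADD. It covers all adaptive and randomized policies that meet the FAR and control cost constraints.
2. We construct a policy that meets this bound up to $o(1)$ sampling instants, using rare and strong Gaussian watermarks. After normalization, the trade-off curve depends on neither the plant nor the nominal attack.
3. We prove that nonrandomized triggers stay a positive distance from this curve. Thus no deterministic combination of posterior thresholds, periodic checks and time-outs is asymptotically optimal.

Section II gives the model and Section III the policy. Section IV states the main results, Section V gives numerical values, and Section VI concludes. The longer proofs are in the appendices.

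### C. Notations

Matrices and system vectors are bold. The letter $C$ denotes a finite constant that may change from line to line and does not depend on $\delta$ or on the policy. We put
$$N=\log(1/\delta),\qquad h=\lfloor\delta^{-1/4}\rfloor .$$
A quantity is *negligible* if it is $O(N^{-k})$ for every $k$.

## II. System Model

### A. System model during normal operation

The plant is
$$\mathbf x_{k+1}=\mathbf A\mathbf x_k+\mathbf B\mathbf u_k+\mathbf w_k,\qquad \mathbf y_k=\mathbf C\mathbf x_k+\mathbf v_k,$$
with independent white Gaussian noises. The controller uses the steady-state Kalman gain $\mathbf K$ and the linear quadratic Gaussian (LQG) gain $\mathbf L$. Let $\bar{\mathbf y}_k$ be the received measurement, $\boldsymbol\xi_k$ the predicted state, and $\mathbf F=\mathbf A+\mathbf B\mathbf L$. Then
$$
\begin{aligned}
\boldsymbol\gamma_k&=\bar{\mathbf y}_k-\mathbf C\boldsymbol\xi_k,\\
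\mathbf u_k&=\mathbf L(\boldsymbol\xi_k+\mathbf K\boldsymbol\gamma_k)+s_{k-1}\mathbf e_k,\\
\boldsymbol\xi_{k+1}&=\mathbf F(\boldsymbol\xi_k+\mathbf K\boldsymbol\gamma_k)+s_{k-1}\mathbf B\mathbf e_k .
\end{aligned}\tag{1}
$$
Here $s_k\in\{0,1\}$, $s_0=0$, and $\mathrm E|\boldsymbol\xi_1|^2<\infty$. We call $s_k=1$ a *trigger*. Its watermark $\mathbf e_{k+1}$ first affects the innovation at time $k+2$.

The law with no attack is $\mathrm P_\infty$. Under it, $\bar{\mathbf y}_k=\mathbf y_k$, and the innovations $\boldsymbol\gamma_k$ are iid $\mathcal N(0,\boldsymbol\Sigma_0)$ with $\boldsymbol\Sigma_0>0$. They are independent of $\boldsymbol\xi_1$ and of the defender's private randomness.

### B. Attack Model

The attack starts at an independent time $\Gamma$ with $\mathrm P(\Gamma=k)=\rho(1-\rho)^{k-1}$, $k\ge1$. From then on $\bar{\mathbf y}_k=\mathbf z_k$.

The *nominal attack* is that of [1]. The fake data form an independent stationary Gaussian process
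$$\mathbf z_k=\mathbf A_a\mathbf z_{k-1}+\mathbf w_{a,k-1},$$
with noise covariance $\mathbf Q_a>0$ and stationary covariance $\mathbf Q_z$.

In an *arbitrary attack*, the attacker knows the policy and the history $\mathcal H_{\Gamma-1}$. The history $\mathcal H_t$ consists of $\boldsymbol\xi_1$ and all measurements, inputs and decisions up to time $t$. The attacker chooses the entire sequence $(\mathbf z_k)_{k\ge\Gamma}$ as a universally measurable function of this history and its own randomness. It does not see the defender's private random numbers, and it observes nothing further once the attack has started.

**Assumption A.1.** The matrices $\mathbf F$, $\mathbf F(\mathbf I-\mathbf K\mathbf C)$ and $\mathbf A_a$ are strictly stable. Moreover, $\mathbf C\mathbf B\ne0$ and $\mathbf Q_a\neq\boldsymbol\Sigma_0$.

## III. Proposed Detection Strategy

### A. Problem formulation

A policy chooses triggers, watermark values and an alarm time $\tau$ as causal Borel functions of $\boldsymbol\xi_1$, the received data and a private random seed. There are no triggers from time $\tau$ on. Define
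$$
\begin{aligned}
FAR&=\mathrm P(\tau<\Gamma)=\mathrm E_\infty(1-\rho)^\tau,\\
ANW&=\textstyle\sum_{k\ge1}(1-\rho)^k\,\mathrm E_\infty s_k,\\
\Delta LQG&=\rho\textstyle\sum_{k\ge1}(1-\rho)^k\,\mathrm E_\infty[s_k\mathbf e_{k+1}^\top\mathbf H\mathbf e_{k+1}].
\end{aligned}
$$
Here $\mathbf H$ is the cost matrix of [1, Theorem 2], assumed positive definite. For iid watermark values with covariance $\boldsymbol\Sigma_e$, the last quantity is $\rho\,ANW\operatorname{tr}(\mathbf H\boldsymbol\Sigma_e)$, as in [1].

Let $ADD=\mathrm E[\tau-\Gamma\mid\tau\ge\Gamma]$ under the nominal attack. Let $ADD_w$ be the supremum of the same expression over arbitrary attacks.

A policy is *admissible* if $FAR\le\alpha$ and $\Delta LQG\le J$, where $J>0$ is fixed. For $r>0$ and $0<D\le\infty$, we study
$$ADD^*(r,D)=\inf\{ADD:\ \text{admissible},\ \rho\,ANW\le r\delta,\ ADD_w\le D/\delta\}.\tag{2}$$

**Assumption A.2.** We let $\delta\to0$ and $\rho/\delta\to0$. For some fixed $a\in(0,1)$, we have $\rho\ge\delta^{1/a}$ and $\delta^{1/a}\le\alpha\le\delta^a$.

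### B. Finding the optimal policy

We divide time into blocks of length $h$. A block is much longer than the nominal delay and much shorter than the spacing between watermarks.

*1) Test statistics.* The *reference model* is (1) with $\boldsymbol\xi_1=0$ and no watermark. Let $\mathrm Q_j$ be the law of its innovations when the nominal attack starts at $j\le\infty$, and let $\mathrm E_j$ be the corresponding expectation. The state $X_k=(\boldsymbol\xi_{k+1},\bar{\mathbf y}_k)$, with $X_0=0$, is a function of the innovations.

Following [1], define
$$
\mathcal L_{a,k}=\frac{\mathcal N(\bar{\mathbf y}_k;\mathbf A_a\bar{\mathbf y}_{k-1},\mathbf Q_a)}{\mathcal N(\boldsymbol\gamma_k;0,\boldsymbol\Sigma_0)},\qquad
\mathcal L_{b,k}=\frac{\mathcal N(\bar{\mathbf y}_k;0,\mathbf Q_z)}{\mathcal N(\boldsymbol\gamma_k;0,\boldsymbol\Sigma_0)}.
$$
Put $R_0=0$ and $R_k=\mathcal L_{a,k}R_{k-1}+\mathcal L_{b,k}$. Let $I>0$ be the stationary post-attack mean of $\log\mathcal L_{a,k}$. This is the KLD rate without watermarking.

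*2) The rule within a block.* After the attack starts, $(X_k,R_k)$ is a Markov chain. For this chain started at $(x,y)$, let
$$G_c(x,y)=\inf_{\sigma\ge0}\mathrm E[\sigma+c/R_\sigma].$$

A *block rule* is a stopping time of the innovations with values in $\{1,\dots,h,\infty\}$. For $\lambda>0$ and $c=\lambda/(I\delta)$, let $\sigma_\lambda$ be the first $k\le h$ with $G_c(X_k,R_k)=c/R_k$, or $\infty$ if there is none.

Fix $0<\lambda_0<\lambda_1$, and let $\nu_j$ be the first $k\ge j$ with $R_k\ge\lambda_1/(I\delta)$. A block rule has trigger probability and normalized delay
$$
q(\sigma)=\mathrm Q_\infty(\sigma\le h),\qquad
d(\sigma)=\frac Ih\sum_{j=1}^h\mathrm E_j\big[(\min\{\sigma,\nu_j+1,h\}-j+2)\mathbb 1_{\{\sigma\ge j\}}\big].
$$

**Lemma 1.** Under A.1 there is $V_\delta=(1+o(1))N$, independent of $\lambda_0$ and $\lambda_1$, such that
$$d(\sigma)+\frac{\lambda q(\sigma)}{h\delta}\ge V_\delta+\log\lambda-o(1),\tag{3}$$
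uniformly over block rules and $\lambda\in[\lambda_0,\lambda_1]$. The rule $\sigma_\lambda$ attains equality up to a uniform $o(1)$. It satisfies $q(\sigma_\lambda)=O(h\delta)$, and $\sigma_\lambda\le\nu_j$ whenever $\nu_j\le h$.

*Proof.* See Appendix A. ∎

The next lemma connects the reference model with the real loop.

**Lemma 2.** Assume A.1. Suppose that $s_k=0$ for $k\ge t$ and that the nominal attack starts at $t+j$. Given the past up to $t$, the law of $(\boldsymbol\gamma_{t+k})_{k\ge1}$ is within total variation distance $Ce^{-j/C}|\boldsymbol\xi_{t+1}|$ of $\mathrm Q_j$.

*Proof.* Drive both models with the same pre-attack innovations and the same fake data. Their predicted states differ by $\mathbf F^{j-1}\boldsymbol\xi_{t+1}$ at the attack start. Afterwards the difference is propagated by the stable matrix $\mathbf F(\mathbf I-\mathbf K\mathbf C)$. Hence the innovations differ by a deterministic sequence of Euclidean norm at most $Ce^{-j/C}|\boldsymbol\xi_{t+1}|$.

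Given the pre-attack innovations, the map from later innovations to the attacker's whitened noise is affine and invertible. Its linear part is bounded because $\mathbf F$ is stable. The two laws therefore correspond to standard Gaussian laws whose means differ by the stated order. ∎

*3) The threshold profile.* Consider the Abel equation
$$\kappa\,(v-1)\,v'(\kappa)=\kappa-v,\qquad v(1)=1,\quad v'(1)=\frac{\sqrt5-1}2.\tag{4}$$

**Lemma 3.** Equation (4) has a unique increasing analytic solution on $(0,\infty)$, and $v(0+)=0$.

For $\kappa>0$ put $\ell^*=v(\kappa)/\kappa$. There is a continuous function $\varphi$, smooth and strictly increasing on $(0,\ell^*)$, with $\varphi(0)=0$ and $\varphi=1$ on $[\ell^*,\infty)$, that has the following property. The function $W(\ell)=\int_0^1\varphi(\ell/u)\,du$ is concave and nondecreasing, and
$$W'(\ell)+\int_0^1\log\varphi(\ell/u)\,du+\kappa\ell\ \ge\ v(\kappa)\qquad(\ell>0),\tag{5}$$
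with equality for $\ell\le\ell^*$. For $\kappa=1$, we have $\varphi(\ell)=\min\{\ell,1\}$.

*Proof.* See Appendix B. ∎

### C. Structure of the policy

Fix $\mu,\kappa>0$ and $\varepsilon\in(0,\ell^*)$. Put $T=\mu/\delta$ and $\beta=h/T$. The policy maintains a *promise* $\ell$, initially $\ell^*$. Up to one block, $T\ell$ bounds the expected wait for the next trigger, whatever data are received.

Each block proceeds as follows.

**Step 1.** Draw a secret uniform number $U\in(0,1)$. Run the reference model on the innovations of this block, and trigger at time $\sigma_{\mu\varphi(\ell/U)}$ if it is finite. After a trigger, the next block starts with promise $\ell^*$.

**Step 2.** If the block ends without a trigger, compute
$$S=\operatorname{Leb}\{u\in(0,1):\sigma_{\mu\varphi(\ell/u)}=\infty\},\qquad \ell'=\min\{\ell^*,\ \ell/S-\beta\},\tag{6}$$
with $\ell/0=\infty$. If $\ell'>\varepsilon$, the next promise is $\ell'$. Otherwise make a *forced trigger* at the last instant of the block and reset the promise to $\ell^*$.

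**Step 3.** After any trigger at time $k$, apply a fresh watermark $\mathbf e_{k+1}\sim\mathcal N(0,\delta^{-1/2}\mathbf I)$. Raise the alarm if $|\boldsymbol\gamma_{k+2}|>N$.

The alarm is also raised whenever the nominal posterior probability of attack reaches $1-\alpha/2$.

Step 2 shows why randomization helps. If suspicious data might have caused a trigger but did not, an attacker sending those data has already taken a risk. The defender may then extend its promise by the factor $1/S$ without weakening the guarantee.

## IV. Derivation of the Trade-off between ADD, Worst-Case ADD and ANW

### A. The Lagrangian problem

Set $v(0)=0$. When $\theta=0$, the term containing $ADD_w$ below is omitted.

**Theorem 1.** Under A.1 and A.2, for fixed $\mu>0$ and $\theta\ge0$,
$$\inf_{\text{admissible}}\Big\{I\cdot ADD+\mu\frac{\rho\,ANW}{\delta}+\theta\,\delta\,ADD_w\Big\}=V_\delta+\log\mu+v(\mu\theta)+o(1).\tag{7}$$
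For $\theta>0$, the policy of Section III-C attains (7) when $\kappa=\mu\theta$ and $\varepsilon\to0$ sufficiently slowly. This policy has $\Delta LQG=O(\sqrt\delta)$.

*Proof.* Appendix C proves the lower bound, and Appendix D proves the upper bound. ∎

### B. The constrained problem

Write $\psi=\kappa v'(\kappa)$, and define $\eta$ parametrically by
$$m(\kappa)=\frac{\psi(1+\psi)}{\kappa},\qquad \eta(m(\kappa))=\log(1+\psi)+v(\kappa)-2\psi,\qquad \eta(\infty)=0.\tag{8}$$

**Theorem 2.** The function $m$ decreases strictly from $\infty$ to $1/2$. Under A.1 and A.2, the following hold for fixed $r$ and $D$.

(a) If $rD<1/2$, problem (2) is infeasible for all small $\delta$.

(b) If $1/2<rD\le\infty$, then
$$I\cdot ADD^*(r,D)=V_\delta-1-\log r+\eta(rD)+o(1).\tag{9}$$

(c) The function $\eta$ is positive on $(1/2,\infty)$ and tends to infinity at $1/2$. As $D\to\infty$, $\eta(D)=e^{-D+O(1)}$.

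*Proof.* See Appendix E. ∎

In particular,
$$ADD^*(1,D)-ADD^*(1,\infty)\longrightarrow\eta(D)/I .$$
Imposing the worst-case guarantee therefore has the same effect on the nominal delay as dividing the watermark budget by $e^{\eta(D)}$.

**Corollary 2.1.** Let $\Phi=(1+\sqrt5)/2$. Then $\eta(1)=\log\Phi+2-\sqrt5$.

*Proof.* At $\kappa=1$ we have $v=1$ and $\psi=\Phi-1$, so $m(1)=1$. Substitute these values in (8). ∎

### C. Comparative Analysis

A policy has a *nonrandomized trigger* if its trigger and alarm decisions at time $k$ are functions of $\mathcal H_{k-1}$ and $\bar{\mathbf y}_k$. Its watermark values may still be random. This class contains the policy of [1], periodic schedules, and deterministic time-varying thresholds.

**Theorem 3.** Assume A.1 and A.2, and let $1/2<rD<\infty$. There is $\eta_0>0$, depending only on $rD$, such that every feasible policy with a nonrandomized trigger satisfies
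$$ADD\ge ADD^*(r,D)+\eta_0/I-o(1).$$

*Proof.* See Appendix F. ∎

**Remark 1.** The lower bounds also apply to admissible policies with a fixed watermark covariance. The attaining policy uses a covariance that grows as $\delta\to0$, although its average control cost vanishes. We do not claim attainment at a fixed covariance.

**Remark 2.** The lower bounds use the attacker's knowledge of inputs applied before the attack. The upper bounds use its inability to observe the plant during the attack. Other information patterns may give other curves.

## V. Numerical Results

The values in this section follow from the formulas. No simulations are used.

*1) Suppressing a posterior threshold.* The policy of [1] thresholds the posterior $p_k=SR_k/(SR_k+1/\rho)$, where
$$SR_k=(\mathcal L_{a,k}SR_{k-1}+\mathcal L_{b,k})/(1-\rho).$$
Suppose that the attacker sends the controller's own prediction $\mathbf C\boldsymbol\xi_k$. It can compute this prediction as long as no watermark is applied. Then $\boldsymbol\gamma_k=0$, and $\mathbf Q_z\ge\mathbf Q_a$ gives
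$$SR_k\le b_0(SR_{k-1}+1),\qquad b_0=\frac{(\det\boldsymbol\Sigma_0/\det\mathbf Q_a)^{1/2}}{1-\rho}.$$
If $b_0<1$, no threshold above $b_0/(1-b_0)$ is ever crossed from below.

System-A of [1] has $\boldsymbol\Sigma_0\approx4.10$, $\mathbf Q_a=7.5$ and $\rho=0.001$, so $b_0\approx0.74$. Every two-threshold policy whose watermarking threshold on $p_k$ is at least $0.003$ therefore has $ADD_w=\infty$.

*2) The explicit point.* Take $r=D=1$, so that the worst-case ADD may equal the mean spacing between watermarks. The limiting design in Step 1 uses the multiplier $\Phi\min\{1,\ell/U\}$. The asymptotic increase in nominal ADD is about $0.245/I$ samples. The equivalent factor in ANW is $\Phi e^{2-\sqrt5}\approx1.278$.

## VI. Conclusion

Under A.1 and A.2, evidence-based watermarking can keep its logarithmic nominal delay while guaranteeing an ADD of order $1/\delta$ against every attacker of Section II-B. The additional nominal delay is given by one universal curve, and reaching that curve requires a randomized trigger. The results are asymptotic, and their accuracy at moderate watermarking rates remains to be studied.

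## Appendix A: Proof of Lemma 1

*1) Preliminary bounds.* On the first $k$ innovations, $R_k=\sum_{j\le k}d\mathrm Q_j/d\mathrm Q_\infty$. Hence, for a possibly randomized stopping time $\sigma$ and an event $E\subset\{\sigma<\infty\}$ determined at time $\sigma$,
$$\mathrm Q_\infty(E)=\sum_j\mathrm E_j\big[\mathbb 1_E\mathbb 1_{\{\sigma\ge j\}}/R_\sigma\big].\tag{10}$$

By stability, $X_k$ is centered Gaussian under $\mathrm Q_j$, with covariance bounded uniformly in $j$ and $k$. The log-likelihood ratios are quadratic in $(X_{k-1},X_k)$, so
$$\mathrm Q_j\big(|X_k|^2+|\log\mathcal L_{a,k}|+|\log\mathcal L_{b,k}|>t\big)\le Ce^{-t/C}.\tag{11}$$

Two Gaussian densities $f_1,f_0$ with covariances $\mathbf Q_a\ne\boldsymbol\Sigma_0$ satisfy $\int\sqrt{f_1f_0}\le\chi$, for a constant $\chi<1$ that does not depend on their means. Put $\Lambda_{j,k}=\mathcal L_{b,j}\prod_{i=j+1}^k\mathcal L_{a,i}\le R_k$. Successive conditioning gives
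$$\mathrm E_\infty R_k^{1/2}\le\frac1{1-\chi},\qquad \mathrm E_j\Lambda_{j,k}^{-1/2}\le\chi^{k-j}.\tag{12}$$
The second bound also holds in the presence of watermarks. It implies $\mathrm Q_j(\Lambda_{j,j+t}<c)\le\sqrt c\,\chi^t$. In particular, $\mathrm E_j(\nu_j-j)^2=O(N^2)$.

*2) A one-sided stopping problem.* Start the post-attack chain at $X_0=x$. Put $Z_n=\sum_{k=1}^n\log\mathcal L_{a,k}$ and
$$g(x,b)=\inf_{\sigma\ge0}\mathrm E[\sigma+e^{b-Z_\sigma}].$$
Let $\nu$ be the first time that $Z_n\ge b$. We may restrict attention to $\sigma\le\nu$, since stopping at $\nu$ costs at most one and continuing costs at least one. The bound $\mathrm P(\nu>t)\le e^{b/2}\chi^t$ gives
$$0\le g(x,b)\le C(1+b^+).\tag{13}$$

We claim that
$$|g(x,b)-b/I|\le C\big(|x|^2+\log(b+2)\big)\qquad(b\ge0).\tag{14}$$
The chain is linear, with a stable transition matrix $\mathbf M$. Its conditional KLD is $k_0+x^\top\mathbf G_0x$, where $k_0>0$ and $\mathbf G_0\ge0$. If $\mathbf G=\mathbf G_0+\mathbf M^\top\mathbf G\mathbf M$, then $Z_n+X_n^\top\mathbf GX_n-nI$ is a martingale. Its increments are bounded in $L^2$, and $\nu$ has an exponential tail. Thus, for $\sigma\le\nu$,
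$$I\,\mathrm E\sigma=\mathrm EZ_\sigma+\mathrm E[X_\sigma^\top\mathbf GX_\sigma]-x^\top\mathbf Gx.$$

We have $|X_k|^2+|\log\mathcal L_{a,k}|\le C|x|^2+Y_k$, where the $Y_k\ge0$ have uniformly exponential tails. Jensen's inequality and the Cauchy-Schwarz inequality give
$$\mathrm E\max_{k\le\nu}Y_k\le C\log\Big(C\sum_{k\ge0}\mathrm P(\nu\ge k)^{1/2}\Big)\le C\log(b+2).$$
This bounds both the state term and the overshoot. The upper bound in (14) follows by taking $\sigma=\nu$. The lower bound follows from $z/I+e^{b-z}\ge b/I-C$.

*3) Smoothing.* For $s$ in a bounded set and large $n$, we claim that
$$\big\|\operatorname{Law}(X_n,Z_n+s)-\operatorname{Law}(X_n,Z_n)\big\|_{TV}\le C(1+|x|^2)n^{-1/8}.\tag{15}$$

Let $\boldsymbol\zeta$ collect the first $n$ whitened attacker noises. The whitened innovations equal $\mathbf T_n\boldsymbol\zeta$ plus a linear function of $x$. Both $\mathbf T_n$ and its inverse are truncations of stable causal filters, so their norms are bounded uniformly in $n$. Moreover,
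$$Z_n=\tfrac12\boldsymbol\zeta^\top(\mathbf T_n^\top\mathbf T_n-\mathbf I)\boldsymbol\zeta+\text{an affine function of }\boldsymbol\zeta.$$

Let $\omega_i$ be the eigenvalues of $\mathbf T_n^\top\mathbf T_n-\mathbf I$. Taking $x=0$ gives
$$\tfrac12\sum_i\big(\omega_i-\log(1+\omega_i)\big)=\mathrm EZ_n\ge nk_0.$$
The numbers $1+\omega_i$ lie in a fixed compact subset of $(0,\infty)$. Hence $\sum_i\omega_i^2\ge n/C$.

Conditioning on $X_n$ restricts $\boldsymbol\zeta$ to an affine subspace of bounded codimension. Compression to this subspace lowers the squared Frobenius norm of the quadratic form by only $O(1)$. The compressed eigenvalues $\omega_i'$ are therefore bounded and satisfy $\sum_i\omega_i'^2\ge n/C$. By concavity of the logarithm, the conditional characteristic function of $Z_n$ has modulus at most
$$\prod_i(1+\omega_i'^2t^2)^{-1/4}\le(1+t^2/C)^{-n/C}.$$

Plancherel's identity now gives $\|f(\cdot+s)-f\|_2\le Cn^{-3/4}$ for the conditional density $f$. On $[-n^{5/4},n^{5/4}]$, the $L^1$ difference is at most $Cn^{-1/8}$ by Cauchy-Schwarz. Outside this interval, apply Markov's inequality with $\mathrm E|Z_n|\le C(n+|x|^2)$. This proves (15).

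*4) Dependence on the multiplier.* For $c=\lambda/(I\delta)$, define
$$a_j(c)=\inf_{\sigma\ge j}\mathrm E_j[\sigma-j+c/R_\sigma]=\mathrm E_jG_c(X_j,R_j).$$
We show that, uniformly in $j$ and for $\lambda$ in compact subsets of $(0,\infty)$,
$$I a_j(c)=I a_j\big(1/(I\delta)\big)+\log\lambda+o(1),\qquad Ia_j(c)=(1+o(1))N.\tag{16}$$

Take $n=\lfloor\sqrt N\rfloor$. For $k\ge j+n$, put $R'_k=R_{j+n}\prod_{i=j+n+1}^k\mathcal L_{a,i}$. Then
$$\Lambda_{j,k}\le R_k'\le R_k,\qquad \frac{R_k}{R'_k}-1=\sum_{i=j+n+1}^k\frac{\mathcal L_{b,i}}{R'_i}.$$
By (11) and (12), the following hold outside an event of negligible probability.

- Both $\log(1+R_{j-1})$ and the quantities in (11), for $j\le k\le j+2n$, are at most $N^{1/40}$. Consequently $|\log R_k|$ and $|\log R'_k|$ are at most $N^{2/3}$ in this range.
- For all $i>j+n$, we have $\Lambda_{j,i}\ge\chi^{-(i-j)}$ and $\mathcal L_{b,i}\le\chi^{-(i-j)/2}$. Consequently $R_k\le(1+\epsilon_n)R_k'$ for all $k\ge j+n$, where $\epsilon_n=\sum_{i>n}\chi^{i/2}$.

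Replace $R$ by $R'$ and require $\sigma\ge j+2n$. The resulting stopping problem has value
$$a'_j(c)=2n+\mathrm E_j\,g\big(X_{j+2n},\log(c/R'_{j+2n})\big)\ \ge\ a_j(c).$$

For the reverse comparison, take $\sigma\ge j$. Without loss, it stops no later than the first $k\ge j$ with $R_k\ge c$. Let $\nu'$ be the first $k\ge j+2n$ with $R'_k\ge c$, so that $\nu'\ge\sigma$. Define a new rule in two cases.

- If $\sigma\ge j+2n$ and $R_\sigma\le(1+\epsilon_n)R'_\sigma$, stop at $\sigma$. The new cost is at most $1+\epsilon_n$ times the old cost.
- Otherwise stop at $\nu'$, at cost at most $\nu'-j+1$.

Outside the exceptional event, the second case requires $\sigma<j+2n$. The old cost is then at least $ce^{-N^{2/3}}$, which exceeds $\nu'-j+1$ except with negligible probability. Since $\mathrm E_j(\nu'-j)^2=O(N^2)$ and $a_j(c)=O(N)$, Cauchy-Schwarz gives $a_j'(c)-a_j(c)\to0$.

Now write $g(x,b)=b/I+\tilde g(x,b)$ in the formula for $a_j'(c)$. Outside the exceptional event, (14) gives $|\tilde g|\le CN^{1/40}$. Also, (11) and (12) give $\mathrm E_j|\log R'_{j+2n}|^2=O(N)$. By (13), clipping $\tilde g$ at $\pm CN^{1/40}$ therefore changes its expectation negligibly.

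Condition on the past at time $j+n$ and apply (15) to the next $n$ steps. A shift of $b$ by $\log\lambda$ changes the clipped expectation by $O(N^{1/40}n^{-1/8})=o(1)$. This proves the first part of (16). The second part follows from the same formula and bounds.

*5) The block problem.* Define
$$V_\delta=2I+\frac Ih\sum_{j=1}^ha_j\big(1/(I\delta)\big).$$

To prove (3), we may assume $q(\sigma)\le Ch\delta N$, since otherwise it is immediate. Let $\nu\le\nu_j$ be the first $k\ge j$ with $R_k\ge c$. In the problem defining $a_j(c)$, stop at $\min\{\sigma,\nu\}$ if $\sigma\ge j$, and at $\nu$ otherwise. The cost is at most
$$(\min\{\sigma,\nu_j+1,h\}-j)\mathbb 1_{\{\sigma\ge j\}}+\frac c{R_\sigma}\mathbb 1_{\{j\le\sigma\le h\}}+(\nu-j+1)\mathbb 1_{\{\sigma<j\text{ or }\nu\ge h\}}.$$
We have $\mathrm Q_j(\sigma<j)\le q(\sigma)$, and the average of $\mathrm Q_j(\nu\ge h)$ over $j\le h$ is $O(N/h)$. The last term thus has negligible average expectation. Averaging and applying (10) and (16) proves (3).

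The stopping region $\{G_c(x,y)=c/y\}$ contains $\{y\ge c\}$. Its entry time after the attack is therefore finite. It is optimal because $k+G_c(X_k,R_k)$ is a nonnegative martingale until entry. Hence
$$\mathrm E_j\Big[(\min\{\sigma_\lambda,h\}-j)^++\frac c{R_{\sigma_\lambda}}\mathbb 1_{\{j\le\sigma_\lambda\le h\}}\Big]\le a_j(c).$$
Averaging gives the reverse of (3) for $\sigma_\lambda$. The inclusion of $\{y\ge c\}$ also gives $\sigma_\lambda\le\nu_j$ when $\nu_j\le h$.

Finally, $G_c(x,y)\le g(x,\log(c/y))$. By (13), $c/y\le C$ throughout the stopping region. Equation (10) then gives $q(\sigma_\lambda)\le Ch/c=O(h\delta)$. ∎

## Appendix B: Proof of Lemma 3

The planar system
$$\dot k=k(v-1),\qquad \dot v=k-v$$
has a saddle at $(1,1)$, whose unstable direction has slope $(\sqrt5-1)/2$.

One branch of the unstable manifold lies in the forward-invariant region $\{1<v<k\}$. Both coordinates increase there, and $k\to\infty$. The other branch lies in the forward-invariant region $\{0<k<v<1\}$. Both coordinates decrease there, to the equilibrium $(0,0)$.

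The unstable manifold is thus the graph of an increasing analytic solution of (4). The graph of any such solution is an invariant curve tangent to the unstable direction, which gives uniqueness.

Given $\kappa$, solve
$$\ell\,k'(\ell)=v(k)(v(k)-1),\qquad k(\ell^*)=\kappa,$$
for $0<\ell\le\ell^*$. The solution stays between $\kappa$ and $1$. Put $\varphi(\ell)=\ell k(\ell)/v(k(\ell))$. Then $\varphi(0+)=0$ and $\varphi(\ell^*)=1$. Differentiating and using (4) gives
$$\varphi'=v(k)>0,\qquad \Big(\frac{\varphi'}\ell\Big)'=-\frac{\varphi'}{\ell\varphi},\qquad \frac{\varphi'(\ell^*-)}{\ell^*}=\kappa.$$

For $f=\varphi$ or $f=\log\varphi$, and $\ell<\ell^*$,
$$\frac d{d\ell}\int_0^1f(\ell/u)\,du=\int_\ell^{\ell^*}\frac{f'(t)}t\,dt.$$
Thus $W'\ge0$ and $W''=-\varphi'/\ell$. The derivative of the integral in (5) is $\varphi'/\ell-\kappa$. The left side of (5) is therefore constant on $(0,\ell^*]$, with value $\kappa\ell^*=v(\kappa)$. For larger $\ell$ it equals $\kappa\ell$.

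If $\kappa=1$, then $k\equiv1$ and $\varphi(\ell)=\ell$ on $[0,1]$. ∎

## Appendix C: Proof of the Lower Bound in Theorem 1

Put $T=\mu/\delta$, $\beta=h/T$ and $\kappa=\mu\theta$. The objective becomes
$$I\cdot ADD+T\rho\,ANW+\kappa\,ADD_w/T.$$
We may assume $T\rho\,ANW\le CN$, since otherwise the bound is immediate. Call a trigger or an alarm an *action*. All errors below are uniform over these policies.

*1) The promise of an arbitrary policy.* Fix a history $\mathcal H_t$ without an alarm. For a data sequence $\mathbf z$, let $S_k(\mathbf z)$ be the probability of no action at times $t+1,\dots,t+k$ when the defender is fed $\mathbf z$. This probability is over the conditional law of the seed given $\mathcal H_t$. Define
$$\ell_t=\frac1T\sup_{\mathbf z}\sum_{k\ge1}S_k(\mathbf z),$$
and put $\ell_t=0$ after an alarm.

A partial supremum of a Borel function on a product of Polish spaces is universally measurable and has universally measurable near-maximizers [20, Propositions 7.47 and 7.50]. An attacker starting at $t+1$ can use such a sequence. Therefore
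$$\sum_{t\ge0}\rho(1-\rho)^t\,\mathrm E_\infty\ell_t\le ADD_w/T.$$

Use blocks $\{t_i+1,\dots,t_i+h\}$, where $t_i=t_0+ih$, and weights $\pi_i=h\rho(1-\rho)^{t_i}$. By averaging, some offset $t_0\in\{0,\dots,h-1\}$ satisfies
$$\sum_i\pi_i\,\mathrm E_\infty\ell_{t_i}\le ADD_w/T.\tag{17}$$
The weights sum to $1+O(\rho h)$.

Call block $i\ge1$ *regular* if there has been no alarm and the preceding block contains no action. Block $0$ is not regular. The expected total weight of nonregular blocks is $O(h\rho(ANW+1)+\alpha)$, which is negligible.

Condition on the history at the start of a regular block, and write $t=t_i$ and $\ell=\ell_t$. No watermark is pending, so data and innovations determine each other until the first action. Define block rules
$$\sigma^u=\min\{k\le h:S_k\le u\},\qquad 0<u<1,$$
with $\min\emptyset=\infty$. The watermark-free innovations are conditionally independent of the seed, both without an attack and under the nominal attack. Jointly with these innovations, the first action time in the block therefore has the law of $\sigma^U$, for an independent uniform $U$.

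Write $S=S_h$. If no action occurs, the new conditional law of the seed is the old one conditioned on that event. Append a nearly optimal continuation to the data of this block. Since $S_k\ge S$ for $k\le h$, this gives, almost surely,
$$S(\beta+\ell_{t+h})\le\ell,\tag{18}$$
where $\ell_{t+h}$ is evaluated at the history with no action.

*2) Counting watermarks.* Let $\tilde\varphi:[0,\infty]\to[0,1]$ be continuous, piecewise smooth, nondecreasing and eventually equal to one. Put $\tilde W(\ell)=\int_0^1\tilde\varphi(\ell/u)\,du$. As in Appendix B, this function is concave and nondecreasing.

Define $P_i=\tilde W(\ell_{t_i}+\beta)$ for regular blocks, and $P_i=1$ otherwise. Let $A_i$ indicate an action in block $i$. For a regular block, (18) gives the conditional bound
$$
\begin{aligned}
\mathrm E_\infty[P_{i+1}-A_i]
&\le\mathrm E_\infty[S\tilde W(\ell/S)]
=\mathrm E_\infty\int_0^S\tilde\varphi(\ell/u)\,du\\
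&=\tilde W(\ell)-\int_0^1\tilde\varphi(\ell/u)q(\sigma^u)\,du .
\end{aligned}\tag{19}
$$
Concavity gives $\tilde W(\ell)\le P_i-\beta\tilde W'(\ell+\beta)$. For a nonregular block, $P_{i+1}\le P_i$.

Multiply by $\pi_i/\beta$ and sum. Summation by parts bounds the contribution of $P_{i+1}-P_i$ in absolute value by $\pi_0/\beta\le\rho T=o(1)$. Also,
$$\sum_i\pi_i\,\mathrm E_\infty A_i/\beta\le(1+O(\rho h))\,T\rho(ANW+FAR).$$
We conclude that
$$T\rho\,ANW\ge\sum_i\pi_i\,\mathrm E_\infty\Big[\mathbb 1_{\rm regular}\Big(\tilde W'(\ell+\beta)+\frac1\beta\int_0^1\tilde\varphi(\ell/u)q(\sigma^u)\,du\Big)\Big]-o(1).\tag{20}$$

*3) The nominal delay.* Call a regular block *good* if $|\boldsymbol\xi_{t_i+1}|\le1/\delta$. Stability of $\mathbf F$ and the bound $\Delta LQG\le J$ imply
$$\sum_t\rho(1-\rho)^t\,\mathrm E_\infty|\boldsymbol\xi_{t+1}|^2\le C.$$
Regular blocks that are not good thus have expected total weight $O(h\delta^2)$.

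Consider a good block, measure time from its start, and let the nominal attack begin at $j\le h$. Let $\sigma$ be the first action time in the block. Up to time $\min\{\sigma,h\}+1$, the innovations coincide with the watermark-free ones. Let $\tau'$ equal the alarm time if the alarm occurs by then, and $\infty$ otherwise. The delay is at least
$$(\min\{\sigma,\nu_j+1,h\}-j+2)\mathbb 1_{\{\sigma\ge j\}}-2\cdot\mathbb 1_{\{j\le\tau'\le\nu_j+2\}}.\tag{21}$$
Here we take $\lambda_1=\mu$ in the definition of $\nu_j$.

For $j\ge N^2$, Lemma 2 lets us replace the law of the watermark-free innovations by $\mathrm Q_j$. The error is smaller than every power of $\delta$. The indices $j<N^2$ contribute only $O(N^3/h)$ to $d(\sigma)$.

It remains to bound the last term in (21). By (11) and (12), outside an event of negligible probability we have $\nu_j\le j+N^2$ and $R_{j-1}\le1/\delta$, and all log-likelihood ratios from $j$ to $\nu_j+2$ are at most $\sqrt N$. On this event,
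$$\max_{j\le k\le\nu_j+2}R_k\le\delta^{-1-a/2}.$$
By (10),
$$\sum_j\mathrm Q_j\big(j\le\tau'<\infty,\ R_{\tau'}\le\delta^{-1-a/2}\big)\le\delta^{-1-a/2}\,\mathrm Q_\infty(\tau'<\infty).$$
After weighting by $\pi_i/h$ and summing over blocks, this is at most $C\rho\,\delta^{-1-a/2}FAR=o(1)$. Consequently,
$$I\cdot ADD\ge\sum_i\pi_i\,\mathrm E_\infty\Big[\mathbb 1_{\rm good}\int_0^1d(\sigma^u)\,du\Big]-o(1).\tag{22}$$

*4) Combining the bounds.* For $\kappa>0$, take $\tilde\varphi=(1-\epsilon)\varphi+\epsilon$, with $0<\epsilon<1$. Apply (3) with
$$\lambda=\mu\tilde\varphi(\ell/u)\in[\mu\epsilon,\mu],\qquad \frac{\lambda}{h\delta}=\frac{\tilde\varphi(\ell/u)}\beta .$$
Adding (20), (22) and $\kappa$ times (17) bounds the objective below by
$$\sum_i\pi_i\,\mathrm E_\infty\Big[\mathbb 1_{\rm good}\Big(V_\delta+\log\mu+\tilde W'(\ell+\beta)+\int_0^1\log\tilde\varphi(\ell/u)\,du+\kappa\ell\Big)\Big]-o(1).$$

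The integral is uniformly continuous in $\ell\ge0$. We may therefore replace $\ell$ by $\ell+\beta$ in the last two terms, at a cost of $o(1)$. Now $\tilde W'=(1-\epsilon)W'$ and $\log\tilde\varphi\ge(1-\epsilon)\log\varphi$. By (5), the last three terms sum to at least $(1-\epsilon)v(\kappa)-o(1)$.

The expected total weight of good blocks differs negligibly from one. Letting $\epsilon\to0$ proves the bound. For $\kappa=0$, use $\tilde\varphi\equiv1$ and omit (17). ∎

## Appendix D: Proof of the Upper Bound in Theorem 1

Fix $\varepsilon$. For the analysis, let the trigger mechanism continue after an alarm, which can only increase ANW. Let $\pi_i$ now be the probability that $\Gamma$ lies in block $i$. Let $\ell_i$ be the promise at the start of that block, and let $A_i$ indicate a trigger in it. Write $\sigma_i^u=\sigma_{\mu\varphi(\ell_i/u)}$. All multipliers lie in $[\mu\varphi(\varepsilon),\mu]$.

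*1) Admissibility.* Under $\mathrm P_\infty$, an unforced trigger has probability $O(h\delta)$ in each block. The promise falls by at most $\beta$ per block. Thus each forced trigger ends a run of at least $(\ell^*-\varepsilon)/\beta$ blocks since the last reset. Since $\pi_i$ decreases,
$$\sum_i\pi_i\,\mathrm P_\infty(\text{forced trigger in block }i)\le\frac\beta{\ell^*-\varepsilon}.\tag{23}$$
Hence $\rho\,ANW=O(\delta)$ and $\Delta LQG=O(\sqrt\delta)$.

The tests in Step 3 cause a false alarm with probability at most $Ce^{-N^2/C}/\rho$, which is below $\alpha/2$ for small $\delta$. The posterior rule causes one with probability at most $\alpha/2$. The policy is therefore admissible.

*2) The worst-case delay.* Fix an arbitrary attack. For a trigger at $k\ge\Gamma$, the innovation $\boldsymbol\gamma_{k+2}$ equals $-\mathbf C\mathbf B\mathbf e_{k+1}$ plus a vector independent of $\mathbf e_{k+1}$. Since $\mathbf C\mathbf B\ne0$, the test misses with conditional probability at most
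$$p_m=CN\delta^{1/4}.$$

In any block, the innovations that would occur without a trigger in that block do not depend on its secret number $U$. This also holds in the block containing $\Gamma$, because the history given to the attacker is then the history without that trigger. Conditional on these innovations, Step 1 produces no trigger with probability $S$.

By (6), $S(\beta+\ell')\le\ell$. Start from the block containing $\Gamma$, and consider $\beta$ times the number of consecutive trigger-free blocks completed, plus the current promise if no trigger has yet occurred. This process is a nonnegative supermartingale. If the starting block is $i$, the first block with a trigger therefore ends within expected time $T\ell_i+h$ of the start of block $i$.

This first trigger precedes $\Gamma$ with probability at most $\sum_i\pi_i\mathrm E_\infty A_i=O(h\delta)$. If it precedes $\Gamma$, or if its test misses, repeat the argument from the next block with promise $\ell^*$. These repetitions add expected time at most
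$$\frac{(O(h\delta)+p_m)(T\ell^*+h)}{1-p_m}=o(T).$$
The bounds are uniform over attacks, so
$$ADD_w/T\le\sum_i\pi_i\,\mathrm E_\infty\ell_i+o(1).\tag{24}$$

*3) The nominal delay.* The posterior rule stops by the time $SR_k\ge2/(\alpha\rho)$. By (12) and A.2,
$$\mathrm E[((\tau-\Gamma)^+)^2]=O(N^2).$$
Events of negligible probability therefore contribute $o(1)$ to the ADD.

The position $j$ of $\Gamma$ in its block is uniform up to a factor $1+O(\rho h)$. Except with negligible probability, $j\ge N^2$, the preceding block has no trigger, and the predicted state at the block start has norm at most $1/\delta$. The last assertion follows from $\mathrm E_\infty|\boldsymbol\xi_k|^2\le C\delta^{-1/2}$.

Lemma 2 then applies. By Lemma 1 and (12), the block rule stops between $j$ and $h$ except with negligible probability, averaged over $j$. The alarm follows within two steps except with probability $p_m$. Hence
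$$I\cdot ADD\le\sum_i\pi_i\,\mathrm E_\infty\int_0^1d(\sigma_i^u)\,du+o(1).\tag{25}$$

*4) The number of watermarks.* Since $W(\ell^*)=1$, the variable $W(\ell_{i+1})-A_i$ is zero after a trigger and equals $W(\ell')$ otherwise. Condition on $\ell_i=\ell$. Concavity of $W$ gives
$$\mathrm E_\infty[W(\ell_{i+1})-A_i]\ge\mathrm E_\infty[SW(\ell/S)]-\beta W'(\ell-\beta)-W(\varepsilon)\,\mathrm P_\infty(\text{forced trigger}).$$
The function $u\mapsto\varphi(\ell/u)$ is nonincreasing, so
$$SW(\ell/S)=\int_0^S\varphi(\ell/u)\,du\ge\int_0^1\varphi(\ell/u)\mathbb 1_{\{\sigma_i^u=\infty\}}\,du.$$
Also, $W'(\ell-\beta)=W'(\ell)+o(1)$ uniformly on $[\varepsilon,\ell^*]$.

Multiply by $\pi_i/\beta$ and sum. Summation by parts again contributes $O(\rho T)=o(1)$. Using (23), we obtain
$$T\rho\,ANW\le\sum_i\pi_i\,\mathrm E_\infty\Big[W'(\ell_i)+\frac1\beta\int_0^1\varphi(\ell_i/u)q(\sigma_i^u)\,du\Big]+\frac{W(\varepsilon)}{\ell^*-\varepsilon}+o(1).\tag{26}$$

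Add (25), (26) and $\kappa$ times (24). The equality cases of (3) and (5) bound the objective by
$$V_\delta+\log\mu+v(\kappa)+\frac{W(\varepsilon)}{\ell^*-\varepsilon}+o(1).$$
Since $W(0+)=0$, letting $\varepsilon\to0$ sufficiently slowly proves (7) and preserves admissibility.

Comparing this upper bound with the lower bound at $(\mu/2,\theta)$ shows that $\rho\,ANW/\delta$ stays bounded as $\varepsilon\to0$. Thus $\Delta LQG=O(\sqrt\delta)$ still holds. ∎

## Appendix E: Proof of Theorem 2

*1) The curve.* The function $\Psi(\mu,\theta)=\log\mu+v(\mu\theta)$ is concave, because (7) expresses it as a limit of infima of affine functions. Its Hessian determinant is
$$-v''-v'^2-2\kappa v'v''=-m'(\kappa).$$
Thus $m$ is nonincreasing.

For $\kappa>1$, equation (4) gives $\frac{d}{d\kappa}\frac{(v-1)^2}2=1-v/\kappa$. This first yields $v=O(\sqrt\kappa)$, and then $v^2=2\kappa+O(\sqrt\kappa)$. Hence, as $\kappa\to\infty$,
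$$\psi=\frac{\kappa-v}{v-1}=\frac v2+O(1).$$
It follows that $m\to1/2$ and that the expression for $\eta$ in (8) tends to infinity.

Along the lower branch in Appendix B, $k=e^{-t+o(t)}$ and $v\le e^{-t+o(t)}$ as $t\to\infty$. Hence $v\le\kappa^{1-o(1)}$ as $\kappa\to0$. Equation (4) gives
$$\kappa\Big(\frac v\kappa\Big)'=\frac{v^2/\kappa-1}{1-v}=-1+O(\sqrt\kappa).$$
Therefore $v/\kappa=\log(1/\kappa)+O(1)$ and $\psi=v-\kappa+O(v^2)$. Substitution in (8) yields
$$m=\log(1/\kappa)+O(1),\qquad \eta=\kappa(1+o(1)).$$
Since $m$ is analytic and nonconstant, it decreases strictly. These estimates also prove the asymptotic statements in (c).

*2) Proof of (b).* Suppose first that $D<\infty$. Choose $\kappa$ with $m(\kappa)=rD$, and put $\mu=(1+\psi)/r$ and $\theta=\kappa/\mu$. For every feasible policy, Theorem 1 gives
$$I\cdot ADD-V_\delta\ge\Psi(\mu,\theta)-\mu r-\theta D-o(1)=-1-\log r+\eta(rD)-o(1).$$

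Conversely, consider policies that attain (7) at any $\mu,\theta>0$. They satisfy the lower bound at every nearby pair of multipliers. Subtracting the two bounds and using the differentiability of $\Psi$ gives
$$\Big(\frac{\rho\,ANW}\delta,\ \delta\,ADD_w\Big)\longrightarrow\nabla\Psi=\Big(\frac{1+\psi}\mu,\ \frac{\mu\psi}\kappa\Big).$$
For the multipliers chosen above, this limit is $(r,D)$, and $I\cdot ADD-V_\delta$ converges to the lower bound. Apply this construction to slightly smaller values of $r$ and $D$. The resulting policies are feasible for small $\delta$, and continuity proves (9).

For $D=\infty$, the lower bound follows from $(\mu,\theta)=(1/r,0)$. The upper bound follows by letting a finite $D$ tend to infinity.

Equation (9) shows that $\eta$ is nonincreasing. It is positive for large arguments by part 1, so it is positive throughout $(1/2,\infty)$. This completes (c).

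*3) Proof of (a).* In (20), take $\mu=1/r$ and $\tilde\varphi(\ell)=\min\{\ell^2,1\}$. Then $\tilde W'(\ell)=2(1-\ell)^+$. Drop the nonnegative integral and use (17). Any feasible policy satisfies
$$1\ge T\rho\,ANW\ge2(1-rD)-o(1),$$
which is impossible for small $\delta$ when $rD<1/2$. ∎

## Appendix F: Proof of Theorem 3

Choose $\kappa,\mu,\theta$ as in the proof of Theorem 2(b). For $0<\ell<\ell^*$, the variable $\varphi(\ell/U)$ is nonconstant. Strict Jensen's inequality and (5) give
$$W'(\ell)>\kappa(\ell^*-\ell)-\log W(\ell).$$

Solve the corresponding equality,
$$W_d'(\ell)=\kappa(\ell^*-\ell)-\log W_d(\ell),\qquad W_d(\ell^*)=1,$$
in the direction of decreasing $\ell$. By comparison, $W_d-W$ is positive and grows in this direction. Thus $W_d(0)>0$, and the solution remains positive down to some $-\epsilon_d<0$.

Put $\tilde W(\ell)=W_d(\ell-\epsilon_d)$ for $0\le\ell\le\ell^*+\epsilon_d$, and $\tilde W(\ell)=1$ afterwards. This function is concave, nondecreasing and bounded away from zero. It satisfies
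$$\tilde W'(\ell)+\log\tilde W(\ell)+\kappa\ell\ge v(\kappa)+\kappa\epsilon_d.\tag{27}$$

Use this $\tilde W$ to define $P_i$ in Appendix C. With a nonrandomized trigger, $S_k\in\{0,1\}$ in every regular block. All the rules $\sigma^u$ therefore coincide with one rule $\sigma$. By (18), inequality (19) is replaced by
$$\mathrm E_\infty[P_{i+1}-A_i]\le\tilde W(\ell)-\tilde W(\ell)q(\sigma).$$

The rest of Appendix C applies with $\lambda=\mu\tilde W(\ell)$, and with (27) in place of (5). It raises the lower bound in (7) by $\eta_0=\kappa\epsilon_d>0$. This number depends only on $\kappa$, and hence only on $rD$. Subtracting $\mu r+\theta D$ and comparing with (9) proves the theorem. ∎
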